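\documentclass[11pt]{article}

\usepackage{natbib,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[a4paper]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\zb}{\bar{\mathbf{z}}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}

\title{Point process intensity estimation from areal covariates: when exact locations remove the ecological bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In many applications, events are geocoded while covariates are published only as means over $J$ areas. A log-linear intensity fitted to these means suffers from ecological bias, whose usual remedy is to collect covariates at the individual level. We show that the locations of the events can replace such data. The pattern is an independent thinning of a stationary mixing point process of unknown law, the unobserved covariates are H\"older continuous on each area, and the mean number of points per area stays bounded. We prove that the point-level coefficients can be estimated consistently if and only if the stationary process can put arbitrarily many points in an arbitrarily small ball. One estimator works for all such processes. For a class containing the Poisson, Thomas and Strauss models, the minimax risk is $\{\tanh(\omega/2)\}^{\{1+o(1)\}k_J}$, where $\omega$ bounds the within-area deviation of the linear predictor and $k_J$ is the count reached by about one small ball in $J$. Clustering therefore improves the rate. The order of the exponent is attained without knowing the law of the process. We also find the minimax rate when stationarity is replaced by a second-order condition.
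\end{abstract}

\noindent{\bf keywords:} change of support; ecological bias; geo-referenced data; identifiability; minimax rates; point pattern analysis.

\section{Introduction}

Addresses are easy to geocode, so the locations of shops, crimes or disease cases are often known exactly. In contrast, statistical agencies release income, age or employment only as averages over administrative areas. The study of \citet{artis} is typical. These authors collect the coordinates of 14,692 French bank branches and relate them to eleven covariates known on 1681 living areas. Their log-linear model takes the covariates to be constant on each area, and their Proposition~1 shows that the fit is then a Poisson regression of the area counts. The position of a branch inside its area does not enter the fit.

If the covariates do vary inside the areas, this regression no longer estimates their effect on the local intensity, because the mean of an exponential is not the exponential of the mean. This ecological bias does not decrease with the number of areas. The locations carry a trace of the hidden variation, since it makes points gather. However, the branches also appear to cluster for reasons of their own, which \citet{artis} choose not to model, and there are on average fewer than nine of them per area. Can the locations replace the missing covariate values? Can they do so when the dependence between points is unknown and each area holds only a few points? How accurate can the result be? This paper answers these questions.

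\section{Literature review and research questions}

The danger of reading area-level associations as individual ones has been known since \citet{robinson}; see \citet{wakefield} and \citet{kuriwaki} for reviews. For log-linear models, the existing corrections need more than the area means. \citet{richardson} specify the within-area distribution of the covariates, and \citet{prentice} sample individuals in each area. For point patterns, \citet{diggle} allow aggregated data on the population, but observe the covariates of each case. \citet{best} avoid the bias by using an additive intensity.

Other works concern neighbouring problems. \citet{baddeley10} quantify the error caused by pixels, which vanishes as they shrink. \citet{cheng} absorb the within-area variation of a Cox process into area intercepts, and obtain consistency under conditions on these intercepts. \citet{villejo} treat the reverse situation of aggregated outcomes and finely resolved covariates. When the covariates are known everywhere, the Poisson likelihood is consistent without any model for the dependence \citep{schoenberg,waagepetersen}, and \citet{artis} extend this property to the multitype sparse group Lasso.

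To our knowledge, no earlier result identifies point-level log-linear effects from event locations and area means alone, even for a Poisson process. Our {\bf first question} is which kinds of dependence allow it. Our {\bf second question} is how the dependence governs the best possible accuracy.

\section{Methodologies}

The analysis has two parts.
\begin{itemize}
\item[(a)] \textit{Estimation.} We average the areal covariates over the points, then over the close pairs, the close triples, and so on. The unknown dependence cancels in each average. These averages estimate the values at $1,2,3,\dots$ of a function whose derivative at $0$ gives the coefficients.
\item[(b)] \textit{Lower bounds.} For each $k$, we build two random covariate fields with the same area means and different coefficients. The data cannot distinguish them unless $k$ points fall in the same small ball.
\end{itemize}

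Several tools are borrowed. That a log-linear relation aggregates exactly through the mean of the logarithm is classical \citep[e.g.][]{lewbel}. The pairing of polynomial approximation with moment matching comes from functional estimation \citep{lepski,wu}. Our kernels use the truncation of \citet{smolyak} and are related to the estimators of \citet{kerk}. Trigonometric polynomials with equal low-order autocorrelations appear in crystallography \citep{grunbaum}. One lower bound uses the ambiguity between heterogeneity and clustering noticed by \citet{bartlett}.

Section~\ref{sec:model} presents the model and the statistics of close tuples. Section~\ref{sec:par} defines the estimator, and Section~\ref{sec:res} discusses the results. Appendices~\ref{app:prop}--\ref{app:asy} contain the conditions, the formal theorems and all proofs.

\section{Spatial point processes and non parametric considerations}\label{sec:model}

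\subsection{Background and notation}

The window $W\subset\R^d$, $d\ge2$, is the disjoint union of areas $A_1,\dots,A_J$. Let $\bY$ be a stationary simple point process on $\R^d$. We write $N(B)$ for the number of its points in $B$, $\rho^{(k)}$ for its product densities when they exist, and $\sum^{\neq}$ for a sum over ordered tuples of distinct points \citep{moller}. The closed ball with centre $x$ and radius $r$ is $B(x,r)$.

The observed pattern $\bX$ keeps each $x\in\bY\cap W$ independently with probability
\begin{equation}\label{eq:model}
w(x)f(x),\qquad f(x)=\exp\{\alpha+\bbeta^\top\bz(x)\}.
\end{equation}
Here $w$ is a known baseline, proportional to the population density, and $\bbeta\in\R^p$ is the parameter of interest. This is the standard construction of a dependent process with log-linear intensity \citep{bmw}. For example, if $\bY$ is a Cox process driven by $S$, then $\bX$ is a Cox process driven by $wfS$.

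The field $\bz$ is not observed. We only know its population means
\[
\zb_j=\int_{A_j}\bz\,\dd\pi_j,\qquad \pi_j(\dd x)=\frac{w(x)\,\dd x}{\nu_j},\qquad \nu_j=\int_{A_j}w(x)\,\dd x.
\]
We centre them so that $\sum_j\zb_j=0$, and let $\Sigma=J^{-1}\sum_j\zb_j\zb_j^\top$. On $A_j$, the hidden part of the linear predictor is $\eta=\bbeta^\top(\bz-\zb_j)$. We assume that $|\eta|\le\omega$ and that $\eta$ has H\"older norm of order $s>0$ at most $L$ on each area. It may be a different function on every area. Appendix~\ref{app:asy} defines the resulting set $\cH$ of triples $(\alpha,\bbeta,\bz)$, together with constants $\kappa$ and $D$ such that $\|\zb_j\|\le1/\kappa$ and $-D\le\log f\le0$. The minimax risk is
\[
R_J(\bY)=\inf_{\hat\bbeta}\sup_{\cH}\E\|\hat\bbeta-\bbeta\|,
\]
where the estimators may use the law of $\bY$.

We call $\bY$ \emph{soft} if
\begin{equation}\label{eq:soft}
\P[N\{B(0,r)\}\ge k]>0\quad\text{for all }k\ge1\text{ and }r>0.
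\end{equation}

\subsection{Non parametric statistics of close tuples}

For $k,n\ge1$, let $h=2^{-n}$, $A_j^h=\{x:B(x,h)\subset A_j\}$ and
\begin{equation}\label{eq:T}
T_{j,k,n}=\int_{A_j^h}\ \sum^{\neq}_{y_1,\dots,y_k\in\bX\cap B(x,h)}\frac{1}{w(y_1)\cdots w(y_k)}\,\pi_j(\dd x).
\end{equation}
This is a weighted number of close $k$-tuples in $A_j$. Its mean is approximately $\int f^k\dd\pi_j$ times a factor which depends on the law of $\bY$, but not on $j$. We remove this factor by forming the ratio
\begin{equation}\label{eq:Phihat}
\hat\Phi_{k,n}=\frac{\sum_j\zb_jT_{j,k,n}}{\sum_jT_{j,k,n}}.
\end{equation}
The ratio is set to $0$ if its denominator vanishes, and is projected on the ball of radius $1/\kappa$. The projection matters only for a variant with signed statistics.

\section{Parametric intensity estimation}\label{sec:par}

The area means $\theta_j=\int\log f\,\dd\pi_j$ equal $\alpha+\bbeta^\top\zb_j$ exactly. Hence
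\begin{equation}\label{eq:ls}
\alpha=J^{-1}\sum_j\theta_j,\qquad \bbeta=\Sigma^{-1}J^{-1}\sum_j\zb_j\theta_j.
\end{equation}
With a few points per area, no single $\theta_j$ can be estimated consistently. We therefore link the second sum directly to~\eqref{eq:Phihat}.

Let $\mathcal M$ be the set of probability measures $G$ on $\{\zeta\in\R^p:\|\zeta\|\le1/\kappa\}\times[-D,0]$ with $\int\zeta\,\dd G=0$. For $G\in\mathcal M$, define
\[
\Phi_G(t)=\frac{\int\zeta e^{tu}\,G(\dd\zeta,\dd u)}{\int e^{tu}\,G(\dd\zeta,\dd u)},\qquad\text{so that}\qquad\Phi_G'(0)=\int\zeta u\,G(\dd\zeta,\dd u).
\]
Let $G^\star$ be the law of $(\zb_j,\log f(x))$ when $j$ is uniform and $x$ is drawn from $\pi_j$. Then $\hat\Phi_{k,n}$ estimates $\Phi_{G^\star}(k)$.

\begin{proposition}\label{prop}
We have $\Phi'_{G^\star}(0)=\Sigma\bbeta$. Moreover, there are $c,C>0$, depending only on $\kappa$ and $D$, such that for all $G_1,G_2\in\mathcal M$ and $K\ge1$,
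\[
\|\Phi'_{G_1}(0)-\Phi'_{G_2}(0)\|\le Ce^{-cK}+C^K\max_{1\le k\le K}\|\Phi_{G_1}(k)-\Phi_{G_2}(k)\|.
\]
\end{proposition}

The values of $\Phi_{G^\star}$ at the integers thus determine $\bbeta$, although they need not determine $G^\star$. Let $\sigma=\min(s,1)/2$, and let $\hat G$ minimize over $\mathcal M$ the contrast
\begin{equation}\label{eq:contrast}
\mathcal D(G)=\sum_{k,n\ge1}2^{-k-n}\left\{\|\hat\Phi_{k,n}-\Phi_G(k)\|-C_0^k2^{-n\sigma}\right\}_+.
\end{equation}
The constant $C_0$ is given in Lemma~\ref{lem:contrast}. For the statistics~\eqref{eq:T}, it does not depend on the law of $\bY$. A measurable minimizer exists because $\mathcal D$ is continuous on the weakly compact set $\mathcal M$. Our estimator is
\begin{equation}\label{eq:est}
\hat\bbeta=\Sigma^{-1}\Phi'_{\hat G}(0).
\end{equation}

\section{Results and discussion}\label{sec:res}

In this discussion the baseline is constant on each area, as in \citet{artis}. Only the lower bounds use this assumption.

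\paragraph{When the bias can be removed.}
Let $\bY$ be mixing, at no prescribed rate, with finite moments. Theorem~\ref{thm:iff} states that
\[
R_J(\bY)\to0\quad\Longleftrightarrow\quad\bY\text{ is soft}\quad\Longleftrightarrow\quad\sup_{\cH}\E\|\hat\bbeta-\bbeta\|\to0.
\]
Whenever some estimator is uniformly consistent, so is~\eqref{eq:est}, which uses no model for the dependence. All non-empty Cox processes are soft, including the log-Gaussian ones. So are Strauss processes and non-empty determinantal processes with a continuous stationary covariance kernel, whose product densities are positive at distinct points. Hard-core processes are not soft.

The locations are essential. Even for a Poisson process, two different coefficient vectors can give the same law to the area counts. Methods based on counts therefore lose their consistency once the covariates may vary within areas.

\paragraph{How fast.}
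Suppose that a small ball contains $k$ points of $\bY$ with probability about $e^{-\psi(k)}$, and let
\begin{equation}\label{eq:kJ}
k_J=\max\{k:\psi(k)\le\log J\}.
\end{equation}
When $\psi(k)/k\to\infty$ and $L$ is large enough, Theorem~\ref{thm:sharp} gives, under conditions on the product densities and the mixing rate,
\begin{equation}\label{eq:sharp}
R_J(\bY)=\{\tanh(\omega/2)\}^{\{1+o(1)\}k_J}.
\end{equation}
At this scale, the dependence acts only through $k_J$, and neither $s$ nor $d$ appears. Each further point in the most crowded balls multiplies the error by about $\tanh(\omega/2)$.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\hline
$\bY$ & $\psi(k)\sim$ & $k_J\sim$\\
\hline
Strauss, pair weight $e^{-\tau}$, small activity & $\tau k^2/2$ & $(2\tau^{-1}\log J)^{1/2}$\\
Poisson & $k\log k$ & $\log J/\log\log J$\\
Thomas & $k\log\log k$ & $\log J/\log\log\log J$\\
Permanental & $k$ & $\log J$\\
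\hline
\end{tabular}
\caption{Examples, verified at the end of Appendix~\ref{app:asy}. Formula~\eqref{eq:sharp} holds in the first three rows, and $-\log R_J(\bY)\asymp k_J$ in all four.}\label{tab}
\end{table}

With fully observed covariates, clustering inflates the variance of the Poisson likelihood estimator. Table~\ref{tab} shows that it is an advantage here, and that strong clustering even gives a polynomial rate. In each row, Theorem~\ref{thm:unknown} attains the risk $e^{-ck_J}$ without knowledge of the law of $\bY$.

\paragraph{Without stationarity.}
The theory of \citet{artis} restricts the dependence only through second moments. Under a local form of that condition, with about $m$ points per area, Theorem~\ref{thm:second} shows that the minimax rate is
\[
(mJ)^{-1/2}+m^{-2s/(2s+d)}.
\]
The parametric rate is thus available when $J=O\{m^{(2s-d)/(2s+d)}\}$, while uniform consistency is impossible for bounded $m$. A second-order condition cannot replace stationarity in Theorem~\ref{thm:iff}.

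\paragraph{Selection of covariates.}
For a multitype pattern, stack the estimators of the different types in $\hat\bbeta$. No assumption on the dependence between types is needed. Given disjoint groups $g$ of coordinates, let $\check\bbeta$ minimize the sparse group Lasso criterion $\|\mathbf b-\hat\bbeta\|^2/2+\lambda\sum_g\|\mathbf b^g\|+\lambda\sum_l|b_l|$. The optimality conditions give $|\check\beta_l-\hat\beta_l|\le2\lambda$, and $\check\beta_l=0$ whenever $|\hat\beta_l|\le\lambda$. Hence, if $\lambda\to0$ and $\E\|\hat\bbeta-\bbeta\|=o(\lambda)$, the support of a fixed $\bbeta$ is recovered with probability tending to one. The choice $\lambda=1/\log J$ works throughout Table~\ref{tab}.

\section{Conclusion}

Exact locations and area means determine the point-level effects of covariates under unknown stationary dependence, and~\eqref{eq:soft} is the exact condition for this. With few points per area the convergence is slow, unless the process is strongly clustered. Our lower bounds show that no method avoids this.

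The results have limits. They concern the bias due to aggregation, not that due to omitted confounders, and they require the baseline to be known inside the areas. The sharp constant in~\eqref{eq:sharp} is attained with the law of $\bY$ known. For log-Gaussian Cox processes we obtain an upper bound, but not the minimax rate. The numerical behaviour of~\eqref{eq:est} remains to be studied.

\appendix

\section{Proof of Proposition~\ref{prop}}\label{app:prop}

We first recall the Chebyshev expansion of the logarithm. For $\omega'>0$, let $\delta=\tanh\omega'$ and $q=\tanh(\omega'/2)$. Since $1+\delta\cos v=|1+qe^{\mathrm iv}|^2/(1+q^2)$,
\begin{align}
\log(1+\delta\cos v)&=-\log(1+q^2)-2\sum_{k\ge1}\frac{(-q)^k}{k}\cos kv,\label{eq:cheb}\\
\frac{\sqrt{1-\delta^2}}{1+\delta\cos v}&=1+2\sum_{k\ge1}(-q)^k\cos kv.\label{eq:pk}
\end{align}
Put $y=e^{\vartheta}(1+\delta\cos v)\cosh\omega'$ and truncate~\eqref{eq:cheb} at $k=K$. We obtain a polynomial $Q(y)=\sum_{k=0}^Kc_ky^k$ such that
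\begin{equation}\label{eq:poly}
|Q(y)-\log y|\le C\tanh^K(\omega'/2)\ \text{ if }|\log y-\vartheta|\le\omega',\qquad\sum_k|c_k|\le C^K.
\end{equation}
Here $C$ depends only on $\omega'$ and on a bound for $|\vartheta|$.

\begin{proof}[Proof of Proposition~\ref{prop}]
The first claim is~\eqref{eq:ls}. Let $(\zeta_1,u_1)\sim G_1$ and $(\zeta_2,u_2)\sim G_2$ be independent. Since $\E\zeta_1=\E\zeta_2=0$,
\begin{align*}
\E\{(\zeta_1-\zeta_2)(u_1+u_2)\}&=\Phi'_{G_1}(0)-\Phi'_{G_2}(0),\\
\E\{(\zeta_1-\zeta_2)e^{k(u_1+u_2)}\}&=\{\Phi_{G_1}(k)-\Phi_{G_2}(k)\}\,\E e^{ku_1}\,\E e^{ku_2}.
\end{align*}
The second line vanishes for $k=0$, and $\E e^{ku_i}\le1$. In the first line, replace $u_1+u_2$ by $Q(e^{u_1+u_2})$ and use~\eqref{eq:poly} with $\vartheta=-D$ and $\omega'=D$.
\end{proof}

\section{Asymptotic results}\label{app:asy}

The $C^s(\R^d)$ norm controls the derivatives of order less than $s$, and the H\"older seminorm of exponent $s-\lceil s\rceil+1$ of those of order $\lceil s\rceil-1$. For a function $g$ on $A$, we let $\|g\|_{s,A}$ be the infimum of the norms of its extensions.

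The areas, the baseline and the $\zb_j$ may depend on $J$. The quantities $d$, $p$, $s$, $L>0$, $\omega>0$, $\kappa\in(0,1)$, $\cB$ and the law of $\bY$ are fixed. Constants $c,C>0$ may depend on them and on the auxiliary numbers $\varepsilon$ and $\omega'$. They never depend on $J,j,k,n,K,m$ or on the element of $\cH$. We use the following conditions.

\begin{enumerate}[($\mathcal C$.1)]
\item\label{C:geo} Each $A_j$ is a non-empty Borel set of diameter at most $1$. For $x\in A_j$ and $0<h\le1$, the set $A_j\cap B(x,h)$ contains a ball of radius $\kappa h$, and $|A_j\setminus A_j^h|\le h/\kappa$.
\item\label{C:des} $\kappa\le w\le1$, $\sum_j\zb_j=0$, $\|\zb_j\|\le1/\kappa$, and the eigenvalues of $\Sigma$ are at least $\kappa$.
\item\label{C:par} $\cB\subset\R^{1+p}$ is a closed ball of positive radius on which $\alpha+\|\bbeta\|/\kappa+\omega\le0$. The set $\cH$ consists of all $(\alpha,\bbeta,\bz)$ such that $(\alpha,\bbeta)\in\cB$, $\bz$ is bounded with means $\zb_j$, $|\eta|\le\omega$, and $\|\eta\|_{s,A_j}\le L$ for all $j$.
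\item\label{C:mix} All moments of $N\{B(0,1)\}$ are finite, and $\P(\bY\in F_1,\bY-x\in F_2)\to\P(\bY\in F_1)\P(\bY\in F_2)$ as $\|x\|\to\infty$, for all events $F_1,F_2$.
\item\label{C:strong} The strong mixing coefficient between $\bY\cap B(0,1)$ and $\bY\cap B(x,1)$ decreases faster than any power of $\|x\|$.
\item\label{C:psi} There are $r_0\in(0,1]$ and a positive sequence $\psi$, with $\psi(k)/k$ non-decreasing and unbounded, such that for every $\varepsilon>0$ and some $C$,
\[
C^{-1}e^{-(1+\varepsilon)\psi(k)}\le\rho^{(k)}/k!\le Ce^{-(1-\varepsilon)\psi(k)}\quad\text{on }B(0,r_0)^k,\quad k\ge1.
\]
\end{enumerate}

Conditions~\ref{C:geo}--\ref{C:par} are assumed throughout. The first asks for areas of comparable size without cusps, and the second for a non-degenerate design. The inequality in~\ref{C:par} makes~\eqref{eq:model} a probability. These conditions imply that $-D\le\log f\le0$ for a constant $D$, that $\|f\|_{s,A_j}+\|1/f\|_{s,A_j}\le C$, and that $\nu_j$ and the density of $\pi_j$ lie in $[c,C]$. They also imply that at most $Cr^d$ areas lie within distance $r\ge1$ of a given one. Conditions~\ref{C:strong} and~\ref{C:psi} serve only for rates.

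\begin{lemma}\label{lem:kernel}
(i) For $0<h\le1$, there is an orthogonal projection $P_h$ of $L^2(\pi_j)$ with a kernel such that
\[
|P_h(x,y)|\le Ch^{-d}\,\mathbf 1(\|x-y\|\le2h),\qquad\|P_hg-g\|_\infty\le Ch^s\|g\|_{s,A_j}.
\]
(ii) Fix $r\in(0,1]$. For $k,n\ge1$, there is a function $U_{j,k,n}$ on $A_j^k$, bounded by $C^{k+n}$ and vanishing on tuples of diameter larger than $r/2$, such that for every $g$,
\[
\left|\int U_{j,k,n}\,g^{\otimes k}\,\dd\pi_j^{\otimes k}-\int g^k\dd\pi_j\right|\le C^k2^{-ns/2}\|g\|_{s,A_j}^k.
\]
\end{lemma}

\begin{proof}
(i) Take a maximal $h$-separated subset of $A_j$ and the associated Voronoi partition of $A_j$. Each cell lies in a ball of radius $h$ and contains a ball of radius $\kappa h/3$. Let $P_h$ project on the functions which are polynomials of degree less than $s$ on each cell. By scaling and equivalence of norms, the supremum of such a polynomial on a cell is at most $Ch^{-d/2}$ times its $L^2(\pi_j)$ norm on that cell. This gives the kernel bound, so $P_h$ is bounded for the supremum norm on each cell. Subtracting a Taylor polynomial of $g$ gives the second bound.

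(ii) Let $h_l=2^{-l}r/8$, $\Delta_0=P_{h_0}$ and $\Delta_l=P_{h_l}-P_{h_{l-1}}$. Then $g=\sum_{l\ge0}\Delta_lg$ and $\|\Delta_lg\|_\infty\le C2^{-ls}\|g\|_{s,A_j}$. Define
\[
U_{j,k,n}(y_1,\dots,y_k)=\sum_{l_1+\dots+l_k\le n}\int\prod_{i=1}^k\Delta_{l_i}(x,y_i)\,\pi_j(\dd x).
\]
There are at most $2^{k+n}$ terms. Each is bounded by $C^k2^{dn}$ and supported on tuples of diameter at most $4h_0$. The error is the sum of $\int\prod_i\Delta_{l_i}g\,\dd\pi_j$ over $\sum_il_i>n$. We conclude with
\[
\sum_{l_1+\dots+l_k>n}2^{-s\sum_il_i}\le2^{-ns/2}(1-2^{-s/2})^{-k}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cov}
Assume~\ref{C:strong}. Let $T_j$ be a function of $\bX\cap A_j$ and $|a_j|\le1/\kappa$. For every $t>0$ there is $C$ such that, for all $r\ge1$,
\[
\Var\Big(J^{-1}\sum_ja_jT_j\Big)\le\frac CJ\Big(r^d\max_j\|T_j\|_2^2+r^{-t}\max_j\|T_j\|_4^2\Big).
\]
\end{lemma}

\begin{proof}
For two areas within distance $r$, use the Cauchy--Schwarz inequality. Given $\bY$, the $T_j$ are independent, so
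\begin{equation}\label{eq:cond}
\Cov(T_i,T_j)=\Cov\{\E(T_i\mid\bY),\E(T_j\mid\bY)\},\qquad i\ne j,
\end{equation}
and $\E(T_j\mid\bY)$ is a function of $\bY\cap A_j$. By the inequality of \citet{davydov}, \eqref{eq:cond} is bounded in modulus by $C\|T_i\|_4\|T_j\|_4$ times the square root of the mixing coefficient. Sum this over the pairs at distance more than $r$.
\end{proof}

\begin{lemma}\label{lem:contrast}
Let $T_{j,k,n}$ be any statistics for which there are numbers $\gamma_{k,n}>0$ with
\begin{equation}\label{eq:bias}
\left|\frac{\E T_{j,k,n}}{\gamma_{k,n}}-\int f^k\dd\pi_j\right|\le C_1^k2^{-n\sigma}\quad\text{for all }j,k,n.
\end{equation}
Define $\hat\bbeta$ by~\eqref{eq:Phihat}, \eqref{eq:contrast} and~\eqref{eq:est}, with $C_0=8e^DC_1/\kappa^2$. Let
\[
\xi_{k,n}=\gamma_{k,n}^{-1}\Big\|J^{-1}\sum_j(1,\zb_j)(T_{j,k,n}-\E T_{j,k,n})\Big\|.
\]
Then, for a constant $a\in(0,1]$,
\begin{equation}\label{eq:master}
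\E\|\hat\bbeta-\bbeta\|\le C\Big\{\sum_{k,n\ge1}2^{-k-n}\min(1,e^{kD}\E\xi_{k,n})\Big\}^a.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Delta$ be the distance between $J^{-1}\sum_j(1,\zb_j)T_{j,k,n}/\gamma_{k,n}$ and $J^{-1}\sum_j(1,\zb_j)\int f^k\dd\pi_j$. By~\eqref{eq:bias}, $\Delta\le\xi_{k,n}+2\kappa^{-1}C_1^k2^{-n\sigma}$. The first coordinate of the second vector is at least $e^{-kD}$. If $\Delta\le e^{-kD}/2$, comparing the two ratios gives $\|\hat\Phi_{k,n}-\Phi_{G^\star}(k)\|\le4e^{kD}\Delta/\kappa$. This also holds for larger $\Delta$, since the left side is at most $2/\kappa$. By the choice of $C_0$,
\begin{equation}\label{eq:Dstar}
\mathcal D^\star:=\mathcal D(G^\star)\le C\sum_{k,n}2^{-k-n}\min(1,e^{kD}\xi_{k,n}).
\end{equation}
Since $\mathcal D(\hat G)\le\mathcal D^\star$, for all $k$ and $n$,
\[
\|\Phi_{\hat G}(k)-\Phi_{G^\star}(k)\|\le2C_0^k2^{-n\sigma}+2^{k+n+1}\mathcal D^\star.
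\]
As $\mathcal D^\star$ is bounded, optimizing in $n$ gives the bound $C^k(\mathcal D^\star)^{\sigma/(1+\sigma)}$. Proposition~\ref{prop} then yields
\[
\|\hat\bbeta-\bbeta\|\le Ce^{-cK}+C^K(\mathcal D^\star)^{\sigma/(1+\sigma)}\quad\text{for all }K\ge1.
\]
Optimizing in $K$ gives $\|\hat\bbeta-\bbeta\|\le C(\mathcal D^\star)^a$. We conclude by~\eqref{eq:Dstar} and Jensen's inequality.
\end{proof}

Our lower bounds use Le Cam's inequality in the following form. If two priors fix $\bbeta$ at values $\epsilon$ apart, and the resulting laws of the data are at total variation distance $\mathrm{TV}$, then the minimax risk is at least $\epsilon(1-\mathrm{TV})/2$.

Let $v(x)$ be the polar angle of the first two coordinates of $x$. We fix a smooth function $b:\R^d\to[0,1]$ supported in the open unit ball. It is invariant under rotations of these two coordinates, vanishes near the set where both are zero, and equals $1$ on a set of positive measure.

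\begin{lemma}\label{lem:lower}
Assume that $w$ is constant on each area, and fix $r>0$. There is $C_2=C_2(d,\kappa,s,\omega,r)$ such that, for $0<\omega'<\min(\omega,L/C_2)$, some $c>0$ and all $k\ge2$,
\[
R_J(\bY)\ge c\,k^{-\lceil s\rceil}\tanh^k(\omega'/2)\,\Big(1-J\,\P[N\{B(0,r)\}\ge k]\Big).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a family of perturbations.} Each $A_j$ contains two disjoint balls of radius $\kappa/3$, with centres $x_j$ and $x_j'$. Take $h\le\min(r,\kappa/3)$. Let $b_j(x)=b\{(x-x_j)/h\}$ and $v_j(x)=v(x-x_j)$, and let $\tilde b_j$ be the multiple of $b\{3(x-x'_j)/\kappa\}$ with $\int\tilde b_j\dd\pi_j=1$. Put $\delta=\tanh\omega'$, $q=\tanh(\omega'/2)$ and $t=c_1k^{-\lceil s\rceil}$. With independent uniform angles $\Theta_j$ and a phase $\varphi\in[0,\pi]$, define
\begin{align*}
H_{j,\varphi}&=b_j\left[\cos(v_j+\Theta_j)+t\cos\{(k-1)(v_j+\Theta_j)+\varphi\}\right],\\
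\chi_{j,\varphi}&=\log(1+\delta H_{j,\varphi})-\tfrac12\log(1-\delta^2b_j^2).
\end{align*}
For $t=0$, we have $|\chi_{j,\varphi}|\le\operatorname{artanh}(\delta b_j)\le\omega'$. Let $\omega''=\min(\omega',\omega-\omega')/2$. Choose $c_1\le1$ so small that $\delta(1+c_1)\le\tanh\omega$ and $|\chi_{j,\varphi}|\le\omega'+\omega''$.

By rotation invariance, $\Psi_j(\varphi)=\int\chi_{j,\varphi}\dd\pi_j$ does not depend on $\Theta_j$. It is continuous in $\varphi$ and bounded by $2\omega'\pi_j\{B(x_j,h)\}$. We fix $h=h(d,\kappa,r)$ so small that $|\Psi_j|\,\tilde b_j\le\omega'$.

\emph{Step 2: the phase moves the mean of the logarithm.} Write $\langle\cdot\rangle$ for the average over $v\in[0,2\pi]$. Expanding the logarithm gives the absolutely convergent series
\[
\Psi_j(0)-\Psi_j(\pi)=2\sum_{n\ge1}\frac{(-1)^{n-1}\delta^n}{n}\int b_j^n\dd\pi_j\sum_{i\text{ odd}}\binom nit^i\big\langle\cos^{n-i}v\,\cos^i\{(k-1)v\}\big\rangle.
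\]
Each average is non-negative, as one sees by writing the cosines as exponentials. The substitution $v\to v+\pi$ shows that it vanishes unless $n\equiv k$ modulo $2$. All the terms therefore have the same sign. Keeping only $i=1$ and the set $\{b_j=1\}$, and using~\eqref{eq:pk}, we get
\begin{equation}\label{eq:gap}
|\Psi_j(0)-\Psi_j(\pi)|\ge2t\delta\,\pi_j(b_j=1)\left|\Big\langle\frac{\cos\{(k-1)v\}}{1+\delta\cos v}\Big\rangle\right|\ge c\,tq^k.
\end{equation}

\emph{Step 3: two priors on $\cH$.} Let $(\alpha^0,\bbeta^0)$ be interior to $\cB$, with $\bbeta^0\ne0$. Let $\bbeta^1=\bbeta^0+\epsilon\mathbf e_1$, where $\mathbf e_1$ is the first basis vector and $\epsilon=c_2tq^k$. Choose $\varphi_j^0$ so that $\Psi_j(\varphi_j^0)$ is the midpoint of $\Psi_j(0)$ and $\Psi_j(\pi)$. For small $c_2$, \eqref{eq:gap} provides $\varphi_j^1$ with
\[
\Psi_j(\varphi_j^1)-\Psi_j(\varphi_j^0)=\epsilon\,\mathbf e_1^\top\zb_j.
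\]
We also take $c_2$ so small that $\epsilon/\kappa\le\omega''$, $(\alpha^0,\bbeta^1)\in\cB$ and $\bbeta^1\neq0$. For $i=0,1$, define on $A_j$
\[
\eta^i=\chi_{j,\varphi_j^i}-\Psi_j(\varphi_j^0)\tilde b_j-(\bbeta^i-\bbeta^0)^\top\zb_j,\qquad\bz^i=\zb_j+\eta^i\bbeta^i/\|\bbeta^i\|^2.
\]
For every value of $\Theta_j$, we have $\int\eta^i\dd\pi_j=0$. As $\chi_{j,\varphi}$ and $\tilde b_j$ have disjoint supports, $|\eta^i|\le\omega'+2\omega''\le\omega$.

Since $tk^{\lceil s\rceil}\le1$, the derivatives of $H_{j,\varphi}$ up to order $\lceil s\rceil$ are bounded independently of $k$. Moreover $1+\delta H_{j,\varphi}\ge1-\tanh\omega$ and $\delta\le\omega'$. Hence $\|\eta^i\|_{s,A_j}\le C_2\omega'\le L$, with $C_2$ independent of $k$ and $\omega'$. Thus $(\alpha^0,\bbeta^i,\bz^i)\in\cH$.

\emph{Step 4: fewer than $k$ points do not reveal the phase.} On $A_j$,
\begin{equation}\label{eq:fi}
f^i=F_j\,(1+\delta H_{j,\varphi_j^i}),
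\end{equation}
where $F_j$ is deterministic, does not depend on $i$, and is rotation invariant on $B(x_j,h)$. Expand a product of $n$ values of $H_{j,\varphi}$ in exponentials. Each term is a multiple of $\exp[\mathrm i\{n_1+(k-1)n_2\}\Theta_j+\mathrm in_2\varphi]$, with integers satisfying $|n_1|+|n_2|\le n$. Its mean can depend on $\varphi$ only if $n_2\ne0$ and $n_1=-(k-1)n_2$, which forces $n\ge k$.

Given $\bY$, the probability of a subset $\mathbf x$ of $\bY\cap W$ is
\[
\E_\Theta\Big[\prod_{y\in\mathbf x}(wf^i)(y)\prod_{y\in(\bY\cap W)\setminus\mathbf x}\{1-(wf^i)(y)\}\Big].
\]
It factorizes over the areas. It is therefore the same for $i=0$ and $i=1$ when each $B(x_j,h)$ contains fewer than $k$ points of $\bY$. Hence $\mathrm{TV}\le J\,\P[N\{B(0,r)\}\ge k]$, and Le Cam's inequality ends the proof.
\end{proof}

\begin{theorem}\label{thm:iff}
(i) If $\bY$ is soft and satisfies~\ref{C:mix}, the estimator~\eqref{eq:est} based on~\eqref{eq:T} satisfies $\sup_{\cH}\E\|\hat\bbeta-\bbeta\|\to0$ as $J\to\infty$.

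\noindent(ii) If $\bY$ is not soft and $w$ is constant on each area, then $R_J(\bY)\ge c>0$ for all $J$.

\noindent(iii) Let $\bY$ be a Poisson process and $w$ be constant on each area. Let $(\alpha^0,\bbeta^0)$ be interior to $\cB$, with $\bbeta^0\ne0$. There are $\epsilon>0$, independent of $J$, and two elements of $\cH$ with coefficients $\bbeta^0$ and $\bbeta^0+\epsilon\mathbf e_1$, under which the area counts of $\bX$ have the same law.
\end{theorem}

\begin{proof}
(i) Fix $k$ and $n$, and let $h=2^{-n}$. For $\phi:B(0,h)\to[0,1]$, put
\[
V_\phi(\bY)=\sum^{\neq}_{y_1,\dots,y_k\in\bY\cap B(0,h)}\phi(y_1)\cdots\phi(y_k).
\]
Let $\gamma_{k,n}=\E V_1(\bY)$, which is finite by~\ref{C:mix} and positive by~\eqref{eq:soft}. We have
\begin{equation}\label{eq:TY}
\E(T_{j,k,n}\mid\bY)=\int_{A_j^h}V_{f(x+\cdot)}(\bY-x)\,\pi_j(\dd x).
\end{equation}
If $y_1,\dots,y_k\in B(x,h)\subset A_j$, then $|\prod_if(y_i)-f(x)^k|\le Ckh^{\min(s,1)}$, because $f\le1$. Also $\pi_j(A_j\setminus A_j^h)\le Ch$. By stationarity, \eqref{eq:bias} holds with a constant $C_1$ that does not depend on the law of $\bY$.

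The functions $f(x+\cdot)$ in~\eqref{eq:TY} belong to one bounded equicontinuous family, and
\[
\|V_\phi-V_{\phi'}\|_2\le k\|\phi-\phi'\|_\infty\|V_1\|_2.
\]
By the Arzel\`a--Ascoli theorem, the corresponding $V_\phi$ form a relatively compact subset of $L^2$. Mixing gives $\Cov\{V_\phi(\bY),V_{\phi'}(\bY-x)\}\to0$ as $\|x\|\to\infty$, and compactness makes this uniform in $\phi$ and $\phi'$.

By~\eqref{eq:cond} and~\eqref{eq:TY}, $|\Cov(T_{i,k,n},T_{j,k,n})|\le e(r)$ for areas at distance more than $r$, where $e(r)\to0$ does not depend on $J$ or on the parameter. Moreover $0\le T_{j,k,n}\le\kappa^{-k}N(A_j)^k$, which is bounded in $L^2$. Thus $\E\xi_{k,n}^2\le C_{k,n}\{r^d/J+e(r)\}$ for all $r\ge1$. It follows that $\sup_{\cH}\E\xi_{k,n}\to0$ for each $(k,n)$. Dominated convergence in~\eqref{eq:master} gives the result.

(ii) There are $k\ge2$ and $r>0$ with $\P[N\{B(0,r)\}\ge k]=0$. Apply Lemma~\ref{lem:lower}.

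(iii) Use the construction of Lemma~\ref{lem:lower} with $k=2$, $r=1$ and any fixed angles $\Theta_j$. By~\eqref{eq:fi} and rotation invariance, $\int_{A_j}wf^i=\int_{A_j}wF_j$ for $i=0,1$. The counts are independent Poisson variables with the same means in both cases.
\end{proof}

\begin{theorem}\label{thm:sharp}
Assume~\ref{C:strong} and~\ref{C:psi}, and define $k_J$ by~\eqref{eq:kJ}. Then
\[
\limsup_{J\to\infty}k_J^{-1}\log R_J(\bY)\le\log\tanh(\omega/2).
\]
If $w$ is constant on each area, the lower limit is finite. If moreover $L\ge L_0(d,\kappa,s,\omega,r_0)$, the limit exists and equals $\log\tanh(\omega/2)$.
\end{theorem}

\begin{proof}
Note that $k_J\to\infty$ and $k_J=o(\log J)$. Fix $\varepsilon\in(0,1/10)$ and let $N_0=N\{B(0,r_0)\}$. By~\ref{C:psi}, $\P(N_0\ge l)\le\E\binom{N_0}{l}\le C^le^{-(1-\varepsilon)\psi(l)}$. Since $\binom lk\le2^l$, $\psi$ is increasing and $\psi(l)/l\to\infty$,
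\begin{equation}\label{eq:tail}
\P(N_0\ge k)\le\E\binom{N_0}{k}^2\le\E\binom{N_0}{k}^4\le\sum_{l\ge k}16^l\,\P(N_0\ge l)\le Ce^{-(1-2\varepsilon)\psi(k)}.
\end{equation}

\emph{Lower bound.} Let $k=\lceil(1+3\varepsilon)(k_J+1)\rceil$. As $\psi(l)/l$ is non-decreasing, $\psi(k)\ge(1+3\varepsilon)\log J$. So $J\,\P(N_0\ge k)\to0$ by~\eqref{eq:tail}. By Lemma~\ref{lem:lower} with $r=r_0$, the lower limit is at least $(1+3\varepsilon)\log\tanh(\omega'/2)$ for every $\omega'<\min(\omega,L/C_2)$. If $L\ge L_0=C_2\omega$, let $\varepsilon\to0$ and $\omega'\to\omega$.

\emph{Upper bound, given a guess.} Let $K=\lfloor(1-5\varepsilon)k_J\rfloor$, so that $\psi(K)\le(1-5\varepsilon)\log J$. Fix $\omega'>0$ and a guess $(\alpha',\bbeta')\in\cB$. Put $\vartheta_j=\alpha'+\bbeta'^\top\zb_j$, and let $c_{j,k}$ be the coefficients in~\eqref{eq:poly} for $\vartheta=\vartheta_j$. Define
\[
\hat\theta_j=c_{j,0}+\sum_{k=1}^K\frac{c_{j,k}}{\nu_j^k}\sum^{\neq}_{y_1,\dots,y_k\in\bX\cap A_j}\frac{U_{j,k,n}(y_1,\dots,y_k)}{\rho^{(k)}(y_1,\dots,y_k)},
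\]
using Lemma~\ref{lem:kernel}(ii) with $r=r_0$, and with $n$ a large fixed multiple of $K$. The $k$th term has mean $c_{j,k}\int U_{j,k,n}f^{\otimes k}\dd\pi_j^{\otimes k}$. Call the guess \emph{valid} if $|\log f-\vartheta_j|\le\omega'$ on $A_j$ for all $j$. In that case,
\begin{equation}\label{eq:b2}
|\E\hat\theta_j-\theta_j|\le C\tanh^K(\omega'/2)+C^K2^{-ns/2}\le C\tanh^K(\omega'/2).
\end{equation}

The tuples that contribute to $\hat\theta_j$ each lie in one of a bounded number of balls $B_i$ of radius $r_0$. For any guess, \ref{C:psi} therefore gives
\[
|\hat\theta_j|\le C^K\Big\{1+\sum_i\sum_{k=1}^Ke^{(1+\varepsilon)\psi(k)}\binom{N(B_i)}{k}\Big\}.
\]
By~\eqref{eq:tail}, and since $C^K=J^{o(1)}$,
\[
\|\hat\theta_j\|_2^2\le C^Ke^{(1+4\varepsilon)\psi(K)}\le J^{1-\varepsilon+o(1)},\qquad\|\hat\theta_j\|_4^2\le C^Ke^{(2+2\varepsilon)\psi(K)}\le J^{2+o(1)}.
\]
Estimate $(\alpha,\bbeta)$ by putting $\hat\theta_j$ in~\eqref{eq:ls}. By Lemma~\ref{lem:cov} with $r=J^{\varepsilon/(2d)}$ and $t$ large, the centred part of this estimator has expected norm at most $CJ^{-\varepsilon/5}$. If the guess is valid, its bias is at most $C\tanh^K(\omega'/2)$ by~\eqref{eq:b2}.

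\emph{Choice of the guess.} With $\omega'=D$, every guess is valid. This gives a pilot estimator whose bias tends to $0$. By Markov's inequality, it lies within $\varepsilon$ of $(\alpha,\bbeta)$ outside an event of probability at most $CJ^{-\varepsilon/5}$.

Fix a finite $\varepsilon$-net of $\cB$ and take as guess its point nearest to the pilot. Outside that event, the guess is within $3\varepsilon$ of $(\alpha,\bbeta)$, so it is valid for $\omega'=\omega+6\varepsilon/\kappa$. Compute the estimator with this guess and this $\omega'$, and project it on $\cB$. We bound its centred part by the sum of the norms of the centred parts over the whole net. This gives
\[
R_J(\bY)\le C\tanh^K(\omega/2+3\varepsilon/\kappa)+CJ^{-\varepsilon/5}.
\]
The last term is negligible because $K=o(\log J)$. It remains to let $\varepsilon\to0$.
\end{proof}

\begin{theorem}\label{thm:unknown}
Assume~\ref{C:strong}.

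\noindent(i) Suppose that $e^{-Ck^2}\le\rho^{(k)}\le e^{Ck^2}$ on $B(0,r_0)^k$, for some $r_0>0$ and all $k$. Then the estimator of Theorem~\ref{thm:iff} satisfies $\sup_{\cH}\E\|\hat\bbeta-\bbeta\|\le Ce^{-c\sqrt{\log J}}$.

\noindent(ii) Let $\bY$ be a Cox process driven by a stationary field $S$. Suppose that for all $k$,
\[
\E\|S\|^k_{s,B(0,1)}\le M^k\,\E S(0)^k,\qquad e^{-C\psi(k)}\le\E S(0)^k/k!\le C^k,
\]
where $\psi>0$ and $\psi(k)/k$ is non-decreasing. Replace~\eqref{eq:T} by
\[
T_{j,k,n}=\nu_j^{-k}\sum^{\neq}_{y_1,\dots,y_k\in\bX\cap A_j}U_{j,k,n}(y_1,\dots,y_k),
\]
with $r=1$ in Lemma~\ref{lem:kernel}. Then~\eqref{eq:est} depends on the law of $S$ only through the bound $M$, and $\sup_{\cH}\E\|\hat\bbeta-\bbeta\|\le Ce^{-ck_J}$.
\end{theorem}

\begin{proof}
(i) The lower bound on $\rho^{(k)}$ gives $\gamma_{k,n}\ge e^{-C(k+n)^2}$. The upper bound controls the factorial moments of the count in a ball of radius $r_0$. Covering $A_j$ by boundedly many such balls, we get $\|T_{j,k,n}\|_4\le\kappa^{-k}\|N(A_j)^k\|_4\le e^{Ck^2}$. Lemma~\ref{lem:cov} with $r=1$ gives
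\[
e^{kD}\E\xi_{k,n}\le e^{C(k+n)^2}J^{-1/2}.
\]
This is at most $J^{-1/4}$ when $k+n\le c\sqrt{\log J}$. Bound the other minima in~\eqref{eq:master} by $1$.

(ii) Given $S$, the mean of $T_{j,k,n}$ is $\int U_{j,k,n}(fS)^{\otimes k}\dd\pi_j^{\otimes k}$. Apply Lemma~\ref{lem:kernel}(ii) to $g=fS$ and take expectations. By stationarity, \eqref{eq:bias} holds with $\gamma_{k,n}=\E S(0)^k$, and with $C_1$ depending on $S$ only through $M$.

By Jensen's inequality, $\E\binom{N(A_j)}{k}=\E(\int_{A_j}S)^k/k!\le C^k$. Hence $\E(1+t)^{4N(A_j)}\le C$ for some $t>0$. As $\binom lk\le t^{-k}(1+t)^l$, we obtain $\|T_{j,k,n}\|_4\le C^{k+n}k!$. Lemma~\ref{lem:cov} and $k\le\psi(k)/\psi(1)$ give
\[
e^{kD}\E\xi_{k,n}\le e^{C\{n+\psi(k)\}}J^{-1/2}.
\]
If $k+n\le ck_J$ with $c<1$, then $\psi(k)\le c\log J$ and $n\le c\log J/\psi(1)$. For small $c$, the bound is then at most $J^{-1/4}$, and we conclude as in~(i).
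\end{proof}

We finally drop the thinning model. For a known $m\ge1$ and a fixed $V>1$, let $\mathcal P_m$ be the class of point processes on $W$ with intensity $\rho=mwf$, for some element of $\cH$, such that
\begin{equation}\label{eq:var}
\Var\sum_{x\in\bX}\phi(x)\le V\int_W\phi^2\rho\quad\text{for all bounded }\phi.
\end{equation}
This holds if the pair correlation function $g$ satisfies $\sup_x\int|g(x,y)-1|\rho(y)\,\dd y\le V-1$.

\begin{theorem}\label{thm:second}
The minimax risk for $\bbeta$ over $\mathcal P_m$ is at most $C\{(mJ)^{-1/2}+m^{-2s/(2s+d)}\}$. If $w$ is constant on each area, it is at least $c\{(mJ)^{-1/2}+m^{-2s/(2s+d)}\}$.
\end{theorem}

\begin{proof}
Let $h=\kappa m^{-1/(2s+d)}$.

\emph{Upper bound.} Put $\hat f=(m\nu_j)^{-1}\sum_{y\in\bX\cap A_j}P_h(\cdot,y)$ on $A_j$. Then $\E\hat f=P_hf$, and~\eqref{eq:var} gives $\E(\hat f-f)^2\le C\{h^{2s}+(mh^d)^{-1}\}\le Ch^{2s}$. Let $\Lambda$ have a bounded second derivative on $\R$ and equal $\log$ on $[e^{-D},1]$. Put $\hat\theta_j=\int\Lambda(\hat f)\dd\pi_j$. By Taylor's formula,
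\[
\hat\theta_j-\theta_j=\int\frac{\hat f-P_hf}{f}\,\dd\pi_j+\int\frac{P_hf-f}{f}\,\dd\pi_j+O\Big\{\int(\hat f-f)^2\dd\pi_j\Big\}.
\]
By orthogonality, the second term equals $\int\{1/f-P_h(1/f)\}(P_hf-f)\dd\pi_j=O(h^{2s})$. The first is the centred sum over $\bX\cap A_j$ of $P_h(1/f)/(m\nu_j)$, a function bounded by $C/m$. Put $\hat\theta_j$ in~\eqref{eq:ls}. By~\eqref{eq:var}, the first terms together contribute a variance of at most $C/(mJ)$.

\emph{Lower bound.} Take two Poisson processes with $\eta=0$ and coefficients $c(mJ)^{-1/2}$ apart. Their Kullback--Leibler divergence is at most $Cc^2$, which gives the first term.

For the second, place at least $ch^{-d}$ disjoint balls $B(x_{ji},h)$ in each $A_j$. With independent uniform angles $\Theta_{ji}$, let
\[
H(x)=\sum_{j,i}b\{(x-x_{ji})/h\}\cos\{v(x-x_{ji})+\Theta_{ji}\}.
\]
The function $\Psi_j(t)=\int\log(1+tH)\dd\pi_j$ is deterministic and continuous. It vanishes at $0$ and is at most $-ct^2$ on $[0,1/2]$, since $\int H\dd\pi_j=0$ and $\int H^2\dd\pi_j\ge c$. Let $\delta=c_3h^s$ and $\epsilon=c_4\delta^2$, with small $c_3$ and $c_4$. There are $\delta_j\in[0,\delta]$ with $\Psi_j(\delta_j)=\epsilon(\mathbf e_1^\top\zb_j-1/\kappa)$. With $(\alpha^0,\bbeta^0)$ as in Lemma~\ref{lem:lower}, consider the Cox process driven on $A_j$ by
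\[
mw\exp(\alpha^0+\zb_j^\top\bbeta^0)(1+\delta_jH).
\]
Its intensity has coefficient $\bbeta^0$ and $\eta=0$. By independence of the balls and the Cauchy--Schwarz inequality, the variance in~\eqref{eq:var} is at most $(1+Cm\delta^2h^d)\int\phi^2\rho$. As $m\delta^2h^d\le c_3^2$, this process belongs to $\mathcal P_m$.

Given the angles, the same process is Poisson, with parameters $(\alpha^0-\epsilon/\kappa,\bbeta^0+\epsilon\mathbf e_1)$ and $\eta=\log(1+\delta_jH)-\Psi_j(\delta_j)$. This $\eta$ has mean zero and norm at most $C\delta h^{-s}=Cc_3$. It comes from a covariate field as in Step~3 of Lemma~\ref{lem:lower}. One member of $\mathcal P_m$ is thus a mixture of members whose coefficient differs from its own by $\epsilon$. The minimax risk is at least $\epsilon/2=c\,m^{-2s/(2s+d)}$.
\end{proof}

\paragraph{Verification of the examples.}
\emph{Poisson.} Here $\rho^{(k)}=e^{O(k)}$ and $S$ is constant. Theorems~\ref{thm:sharp} and~\ref{thm:unknown}(ii) apply with $\psi(k)=k\log(k+1)$.

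\emph{Thomas.} The driving field is $S(x)=\sum_y\phi(x-y)$, with Poisson parents $y$ of intensity $\lambda$ and a Gaussian kernel $\phi$. Then $\rho^{(k)}$ is the sum, over the partitions of $\{1,\dots,k\}$, of the products over the blocks $I$ of $\lambda\int\prod_{i\in I}\phi(x_i-y)\dd y$. On the unit ball each factor is $e^{O(|I|)}$. So $\rho^{(k)}$ is $e^{O(k)}$ times the $k$th Bell number, whose logarithm is $k\log k-k\log\log k+O(k)$ \citep{debruijn}. The same upper bound holds for $\E\|S\|_{s,B(0,1)}^k$, because $\|\phi(\cdot-y)\|_{s,B(0,1)}$ is bounded and integrable in $y$. Condition~\ref{C:strong} follows by discarding, for each of the two balls, the parents farther than $\|x\|/3$ from its centre. Theorems~\ref{thm:sharp} and~\ref{thm:unknown}(ii) apply with $\psi(k)=k\log\log(k+2)$.

\emph{Strauss.} Let the activity be $\lambda$ and the range be $R$. For points of $B(0,R/2)$, the Georgii--Nguyen--Zessin formula gives
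\[
\rho^{(k)}(x_1,\dots,x_k)=\lambda^ke^{-\tau k(k-1)/2}\,\E\exp\Big[-\tau\sum_iN\{B(x_i,R)\}\Big].
\]
The expectation lies in $[e^{-Ck},1]$ by Jensen's inequality. For small $\lambda$, the mixing coefficient decays exponentially \citep{hofer}. Theorems~\ref{thm:sharp} and~\ref{thm:unknown}(i) apply with $\psi(k)=\tau k^2/2$.

\emph{Permanental.} Let $S=Z_1^2+Z_2^2$, where $Z_1,Z_2$ are independent copies of a centred stationary Gaussian field with a smooth, compactly supported covariance. Then $\E S(0)^k=c^kk!$, and $\E\|S\|^k_{s,B(0,1)}\le C^kk!$ by Fernique's theorem. Theorem~\ref{thm:unknown}(ii) with $\psi(k)=k$ gives the risk $CJ^{-c}$. The counts have exponential tails, so Lemma~\ref{lem:lower} with $k=\lceil C\log J\rceil$ gives a polynomial lower bound.

\emph{Log-Gaussian.} With intensity $\lambda$ and latent covariance $\Gamma$, we have $\rho^{(k)}=\lambda^k\exp\{\sum_{i<l}\Gamma(x_i-x_l)\}$. For continuous $\Gamma$, Theorem~\ref{thm:iff}(i) applies if $\Gamma$ tends to zero, and Theorem~\ref{thm:unknown}(i) applies if it has compact support.

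\begin{thebibliography}{99}

\bibitem[Artis et~al.(2025)]{artis} A.~Artis, A.~Choiruddin, J.-F. Coeurjolly and F.~Letu\'e. Marked point processes intensity estimation using sparse group Lasso method applied to locations of lucrative and cooperative banks in mainland France. arXiv:2512.23772, 2025.

\bibitem[Baddeley et~al.(2000)]{bmw} A.~Baddeley, J.~M{\o}ller and R.~Waagepetersen. Non- and semi-parametric estimation of interaction in inhomogeneous point patterns. \emph{Stat. Neerl.}, 54:329--350, 2000.

\bibitem[Baddeley et~al.(2010)]{baddeley10} A.~Baddeley, M.~Berman, N.~I. Fisher, A.~Hardegen, R.~K. Milne, D.~Schuhmacher, R.~Shah and R.~Turner. Spatial logistic regression and change-of-support in Poisson point processes. \emph{Electron. J. Stat.}, 4:1151--1201, 2010.

\bibitem[Bartlett(1964)]{bartlett} M.~S. Bartlett. The spectral analysis of two-dimensional point processes. \emph{Biometrika}, 51:299--311, 1964.

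\bibitem[Best et~al.(2000)]{best} N.~G. Best, K.~Ickstadt and R.~L. Wolpert. Spatial Poisson regression for health and exposure data measured at disparate resolutions. \emph{J. Amer. Statist. Assoc.}, 95:1076--1088, 2000.

\bibitem[Cheng et~al.(2023)]{cheng} S.~Cheng, J.~Wakefield and A.~Shojaie. Semi-parametric inference for doubly stochastic spatial point processes: an approximate penalized Poisson likelihood approach. arXiv:2306.06756, 2023.

\bibitem[Davydov(1968)]{davydov} Yu.~A. Davydov. Convergence of distributions generated by stationary stochastic processes. \emph{Theory Probab. Appl.}, 13:691--696, 1968.

\bibitem[de~Bruijn(1981)]{debruijn} N.~G. de~Bruijn. \emph{Asymptotic Methods in Analysis}. Dover, 1981.

\bibitem[Diggle et~al.(2010)]{diggle} P.~J. Diggle, Y.~Guan, A.~C. Hart, F.~Paize and M.~Stanton. Estimating individual-level risk in spatial epidemiology using spatially aggregated information on the population at risk. \emph{J. Amer. Statist. Assoc.}, 105:1394--1402, 2010.

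\bibitem[Gr\"unbaum and Moore(1995)]{grunbaum} F.~A. Gr\"unbaum and C.~C. Moore. The use of higher-order invariants in the determination of generalized Patterson cyclotomic sets. \emph{Acta Cryst. A}, 51:310--323, 1995.

\bibitem[Hofer-Temmel and Houdebert(2019)]{hofer} C.~Hofer-Temmel and P.~Houdebert. Disagreement percolation for Gibbs ball models. \emph{Stochastic Process. Appl.}, 129:3922--3940, 2019.

\bibitem[Kerkyacharian and Picard(1996)]{kerk} G.~Kerkyacharian and D.~Picard. Estimating nonquadratic functionals of a density using Haar wavelets. \emph{Ann. Statist.}, 24:485--507, 1996.

\bibitem[Kuriwaki and McCartan(2026)]{kuriwaki} S.~Kuriwaki and C.~McCartan. The role of confounders and linearity in ecological inference: a reassessment. arXiv:2601.07668, 2026.

\bibitem[Lepski et~al.(1999)]{lepski} O.~Lepski, A.~Nemirovski and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 113:221--253, 1999.

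\bibitem[Lewbel(1992)]{lewbel} A.~Lewbel. Aggregation with log-linear models. \emph{Rev. Econ. Stud.}, 59:635--642, 1992.

\bibitem[M{\o}ller and Waagepetersen(2004)]{moller} J.~M{\o}ller and R.~Waagepetersen. \emph{Statistical Inference and Simulation for Spatial Point Processes}. Chapman and Hall/CRC, 2004.

\bibitem[Prentice and Sheppard(1995)]{prentice} R.~L. Prentice and L.~Sheppard. Aggregate data studies of disease risk factors. \emph{Biometrika}, 82:113--125, 1995.

\bibitem[Richardson et~al.(1987)]{richardson} S.~Richardson, I.~St\"ucker and D.~H\'emon. Comparison of relative risks obtained in ecological and individual studies: some methodological considerations. \emph{Int. J. Epidemiol.}, 16:111--120, 1987.

\bibitem[Robinson(1950)]{robinson} W.~S. Robinson. Ecological correlations and the behavior of individuals. \emph{Amer. Sociol. Rev.}, 15:351--357, 1950.

\bibitem[Schoenberg(2005)]{schoenberg} F.~P. Schoenberg. Consistent parametric estimation of the intensity of a spatial-temporal point process. \emph{J. Statist. Plann. Inference}, 128:79--93, 2005.

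\bibitem[Smolyak(1963)]{smolyak} S.~A. Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. \emph{Dokl. Akad. Nauk SSSR}, 148:1042--1045, 1963.

\bibitem[Villejo et~al.(2026)]{villejo} S.~J. Villejo, P.~Diggle, F.~Lindgren, H.~Rue, G.~Li, E.~White, M.~Wade and M.~Blangiardo. Spatially continuous modelling of aggregated outcome data. arXiv:2604.15452, 2026.

\bibitem[Waagepetersen(2007)]{waagepetersen} R.~Waagepetersen. An estimating function approach to inference for inhomogeneous Neyman--Scott processes. \emph{Biometrics}, 63:252--258, 2007.

\bibitem[Wakefield(2008)]{wakefield} J.~Wakefield. Ecologic studies revisited. \emph{Annu. Rev. Public Health}, 29:75--90, 2008.

\bibitem[Wu and Yang(2016)]{wu} Y.~Wu and P.~Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Trans. Inform. Theory}, 62:3702--3720, 2016.

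\end{thebibliography}

\end{document}
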